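# Second-Order Induction and Convergence to Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive populations play statistical games. Each forecasts the outcome by its frequency in similar past cases, and selects the variables that define similarity by leave-one-out fit, net of a cost per variable. A game is summarized by its *response*, the map from the common forecast to the distribution of the outcome. We assume finitely many binary variables drawn i.i.d. over time, finitely many outcomes, and continuous full-support responses. We determine exactly which families of responses, among those containing the constant ones, guarantee convergence to the set of equilibria. The responses must be all cyclically monotone, or all affine and symmetric, or all affine and negative semidefinite. For any other family and every small positive cost, there is an environment in which frequencies almost surely stay away from all equilibria, pure or mixed. In the cyclically monotone case every limit point is a pure equilibrium.

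## 1 Introduction

### 1.1 Motivating Examples

Citizens who contemplate a revolution look at earlier attempts. They have to judge which attempts resemble their own, and they use the historical record for that judgment too. Their revolution then joins the record. It changes both the frequency of success and the evidence on which variables matter. Will a sequence of such societies settle on a way of reading history?

Drivers who decide whether to take a road reason in the same way. Here, however, a forecast of congestion makes congestion less likely. Suppose that a forecast $p$ leads to congestion with probability $0.9-0.8p$ on one road, and with probability $0.5-0.01p^2$ on another. The second road looks harmless: beliefs hardly matter, the equilibrium is unique, and best responses converge to it quickly.

Let each of these games be played among unrelated cases whose outcomes do not depend on beliefs. We show that the revolutions and the first road always approach equilibrium, whatever variables are available. For the second road there is a collection of cases and variables under which, with probability one, even the long-run frequencies fail to converge.

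### 1.2 Belief Formation and Equilibrium

Argenziano and Gilboa (2018a, 2018b) call the learning of the similarity function *second-order induction*. They motivate it in part by the question of whether behavior converges to equilibrium, and they propose it as a theory of sunspot selection. Their analysis of games in these papers takes the database as given, and their asymptotic results assume that the data do not depend on beliefs. We let the data be generated by the players who learn from them.

Theorem 1 is a complete classification for their binary model of similarity, with i.i.d. draws of the variables and continuous full-support responses. Fix a family of responses that includes the constant ones. Frequencies approach equilibrium in every environment built from that family if and only if the family lies within one of three classes. With two outcomes, the condition is that the responses be all nondecreasing or all affine. When the condition fails, some environment keeps frequencies away from equilibrium almost surely, from every initial database, although the cost per variable may be as small as we please.

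Theorem 2 concerns self-fulfilling (cyclically monotone) responses, as in revolutions. Here mixed equilibria are avoided as well: every limit point is a pure equilibrium. If the variables are payoff-irrelevant and the game has finitely many equilibria, beliefs converge to a single, correct assignment of Nash equilibria to the values of the variables.

### 1.3 Related Literature

Steiner and Stewart (2008) study learning with a fixed similarity function, and Woodford (1990) studies learning to believe in a given sunspot. With two outcomes and fixed categories, our process is a collection of generalized urns (Hill, Lane, and Sudderth, 1980).

Our equilibria are analogy-based expectation equilibria (Jehiel, 2005) in which the partition is chosen for its fit, and we claim no novelty for the concept. Related notions appear in Branch and Evans (2006), Jehiel and Weber (2024), Spiegler (2025), and Spiegler and Waizmann (2026). Our subject is global convergence.

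The closest dynamic results concern misspecified learning. Nyarko (1991) shows that behavior can cycle. Esponda, Pouzo, and Yamamoto (2021) describe long-run frequencies by a differential inclusion, give examples in which frequencies do not converge, and prove convergence to pure equilibria for a class of one-dimensional models. Heidhues, Kőszegi, and Strack (2021) also obtain convergence with a one-dimensional unknown. We allow any finite number of variables, and give a condition that is both necessary and sufficient.

In performative prediction, Perdomo et al. (2020) obtain convergence when losses are strongly convex and feedback is weak. Farina and Perdomo (2026) show that, under arbitrary feedback, the mixture of the iterates of a no-regret algorithm is approximately stable. That guarantee concerns the average loss of the models used. Equilibrium in our sense requires each model in use to be optimal.

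Several arguments are adapted from the theory of fictitious play. We use the summability argument of Monderer and Shapley (1996), the Lyapunov function for zero-sum and stable games (Harris, 1998; Hofbauer and Sandholm, 2009), and an explanation of Shapley's (1964) cycle due to Monderer, Samet, and Sela (1997).

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 The Model

### 2.1 Statistical Games

Let $Y$ be a finite set of at least two outcomes, identified with the unit vectors of $\mathbb R^Y$. Let $\Delta$ be the simplex, $\Delta^\circ$ its strictly positive elements, and $T$ the space of vectors whose coordinates sum to zero. The Euclidean norm is $|\cdot|$. With two outcomes we identify a distribution with the probability of success.

In a statistical game (Argenziano and Gilboa, 2018a), each period has its own players, and a player cares about the others' actions only through the outcome. If all players best-respond to a belief $p\in\Delta$, the outcome has some distribution $F(p)$. The fixed points of $F$ correspond to the Nash equilibria of the period game.

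We take this map as primitive. A *response* is a continuous function $F:\Delta\to\Delta^\circ$. A constant response describes a pure prediction problem. An *environment* consists of:

- a set $X\subseteq\{0,1\}^m$ of *contexts*, with a full-support probability $\pi$;
- a response $F_x$ for each $x\in X$;
- a cost $c\ge0$ per variable.

For a profile $p\in\Delta^X$, we write $F(p)$ for the profile $x\mapsto F_x(p(x))$.

### 2.2 Empirical Similarity

At date $t$ the database is $(x_i,y_i)_{i\le t}$. A set of variables $J\subseteq\{1,\dots,m\}$ partitions $X$ into *bins*, two contexts being in the same bin if they agree on $J$. Let $p_t^J(x)$ be the average outcome in the bin of $x$, or the uniform distribution if the bin has no cases. Let $\bar y_i^J$ be this forecast at $x_i$, computed without case $i$. As in Argenziano and Gilboa (2018b), the players select a set $J_t$ that minimizes

$$AMSE_t(J)=\frac1t\sum_{i\le t}|\bar y_i^J-y_i|^2+c|J|.$$

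With two outcomes our squared error is twice theirs, which only rescales $c$. Ties are broken by any rule that does not anticipate the future.

Beliefs are $p_t=p_t^{J_t}$, and play is $f_t=F(p_t)$. The next context $x_{t+1}$ is drawn from $\pi$ independently of the past, and $y_{t+1}$ is drawn from $f_t(x_{t+1})$. The process starts from an arbitrary finite nonempty database. We denote by $g_t=p_t^{\{1,\dots,m\}}$ the profile of empirical frequencies in the individual contexts.

### 2.3 Equilibrium

Profiles are compared in the inner product $\langle p,q\rangle=\sum_x\pi(x)\,p(x)\cdot q(x)$, with norm $\|\cdot\|$. Let $P_Jg$ be the profile that assigns to each context the $\pi$-average of $g$ over its $J$-bin. The set $J$ is *optimal for* $g$ if it minimizes $\|g-P_Jg\|^2+c|J|$.

**Definition 1** A pair $(J,g)$ is a *pure equilibrium* if $J$ is optimal for $g$ and $g=F(P_Jg)$. A profile $g$ is an *equilibrium* if

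$$g\in\operatorname{conv}\{F(P_Jg): J\text{ is optimal for }g\}.$$

The convex hull allows society to alternate among sets of variables that fit equally well. The set $\mathcal E$ of equilibria is compact, and it is nonempty by Kakutani's theorem. If $c=0$, it consists of the profiles that specify a Nash equilibrium in each context.

**Observation 1** *The following hold almost surely.*

*(i) If $g_t$ converges, its limit is in $\mathcal E$.*

*(ii) With two outcomes, if $J_t$ is held fixed at some $J$, every limit point of $g_t$ satisfies $g=F(P_Jg)$.*

*(iii) With two outcomes and $c=0$, $\operatorname{dist}(g_t,\mathcal E)\to0$.*

With two outcomes, then, any failure to approach equilibrium is due to the costly choice of variables.

## 3 Convergence

### 3.1 Three Classes of Games

Let $\mathcal C$ be the class of *self-fulfilling* responses: those for which there is a convex $\psi:\Delta\to\mathbb R$ with

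$$\psi(q)\ge\psi(p)+F(p)\cdot(q-p)\qquad\text{for all }p,q\in\Delta.\tag{1}$$

By Rockafellar (1970, Theorem 24.8), this is equivalent to cyclic monotonicity: $\sum_zF(p_z)\cdot(p_{z+1}-p_z)\le0$ along every finite cycle of beliefs. With two outcomes it says that $F$ is nondecreasing.

For an example with more outcomes, let a player who chooses $a\in Y$ receive $\mathbf 1_{\{y=a\}}+\epsilon_a$, where the private taste vector $\epsilon$ is integrable and has a positive density. Let the outcome be the action of a randomly drawn player. Then (1) holds with $\psi(p)=\mathbb E\max_a(p_a+\epsilon_a)$.

A response is *affine* if $F(p)-F(q)=L(p-q)$ for a linear map $L:T\to T$. Let $\mathcal S$ be the class of affine responses with $L$ symmetric. Let $\mathcal N$ be the class of affine responses with $v\cdot Lv\le0$ for all $v\in T$. These are the counterparts of potential games and of stable games, which include zero-sum games.

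### 3.2 The Characterization

**Theorem 1** *Let $\mathcal F$ be a family of responses that contains the constant ones.*

*(i) If $\mathcal F\subseteq\mathcal C$, $\mathcal F\subseteq\mathcal S$, or $\mathcal F\subseteq\mathcal N$, then in every environment with responses in $\mathcal F$,*

$$\operatorname{dist}(g_t,\mathcal E)\to0\quad\text{almost surely}.$$

*(ii) Otherwise, there is $\bar c>0$ with the following property. For each $c\in(0,\bar c]$ there are an environment with cost $c$ and responses in $\mathcal F$, and a number $\beta>0$, such that for every initial database and tie-breaking rule,*

$$\liminf_{t\to\infty}\operatorname{dist}(g_t,\mathcal E)\ge\beta\quad\text{almost surely}.$$

*In particular, $g_t$ almost surely has no limit. If the responses in $\mathcal F$ are Lipschitz, $\beta$ can be chosen independently of $c$.*

**Corollary 1** *Let there be two outcomes, and fix a response $F$. Frequencies approach $\mathcal E$ almost surely in every environment whose responses are $F$ or constant if and only if $F$ is nondecreasing or affine.*

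This covers the two roads of the Introduction. What distinguishes them is curvature, and the strength of the feedback plays no role.

To see why, think of a set of variables as a theory. Over a group of contexts, a theory makes an average forecast and induces an average outcome. This pair lies in the convex hull of the graph of $F$. If the graph is a line, the first coordinate determines the second. If it is curved, the two can be varied separately, so one theory can generate the evidence that favors another. A decreasing stretch of $F$ then keeps each theory from entrenching itself. The proof arranges theories on a circle so that the lead passes from one to another forever.

### 3.3 Coordination Games and Sunspots

For self-fulfilling responses we can say more.

**Theorem 2** *Suppose that every $F_x$ is in $\mathcal C$. Then, almost surely, every limit point of $(J_t,g_t)$ is a pure equilibrium, and $f_t-g_t\to0$.*

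Thus current play, as well as its historical average, approaches the set of pure equilibria. The differential inclusion associated with the process cannot give this conclusion by itself, because every mixed equilibrium is one of its rest points.

The proof assigns a potential to each set of variables. The set in use generates data on which it gains, in expectation, against every rival of lower potential. So whenever it takes the lead, it has a chance of staying ahead of all such rivals for a long time. The total gain in potential is bounded, and hence opportunities for a gain of any given size arise only finitely often.

**Corollary 2** *Suppose that the variables are payoff-irrelevant, so that $F_x=F$ for all $x$, and that $F\in\mathcal C$ has finitely many fixed points. Then $p_t$, $f_t$, and $g_t$ converge almost surely to a common random profile $g$, and $g(x)$ is a fixed point of $F$ for every $x$. If $c>0$, then from some date on, $J_t$ has minimal size among the sets of variables that determine $g$.*

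In this setting, players who initially misjudge each other end up with rational expectations. They play a sunspot equilibrium, possibly a constant one, and when attention is costly they attend to no more variables than that equilibrium requires.

**Remark 1** The revolution game of Argenziano and Gilboa (2018a) has a response that jumps from $\varepsilon$ to $1-\varepsilon$ at $p=1/2$. With two outcomes, our proof covers all nondecreasing $F_x:[0,1]\to[\varepsilon,1-\varepsilon]$, continuous or not. At every limit point $(J,g)$, the set $J$ is optimal for $g$, and $g(x)$ lies between the one-sided limits of $F_x$ at $P_Jg(x)$. This is the pure equilibrium condition when indifferent players may split between actions.

## 4 Discussion

### 4.1 Limited Search

Minimizing the $AMSE$ is NP-hard (Argenziano and Gilboa, 2018b). With self-fulfilling responses, consistency between beliefs and play does not require solving that problem. It suffices that society never switch to a set that fits worse than its current one.

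**Proposition 1** *Suppose that every $F_x$ is in $\mathcal C$. Let $J_t$ follow any non-anticipating rule with $AMSE_{t+1}(J_{t+1})\le AMSE_{t+1}(J_t)$. Then, almost surely, for every $\delta>0$ the dates at which $\|g_t-F(P_{J_t}g_t)\|>\delta$ have a finite sum of reciprocals, and hence density zero.*

### 4.2 Scope of the Results

Theorem 1 identifies the games for which convergence can be guaranteed without knowing the variables and their distribution. It does not say that failure is typical outside the three classes. The environments in part (ii) are constructed for the purpose. Most of their cases are pure prediction problems, and holding $\beta$ fixed as $c\to0$ uses a growing number of variables. We do not characterize convergence when constant responses are excluded.

We also assume that contemporaries share a similarity function, and that similarity takes only the values 0 and 1. The latter assumption makes forecasts orthogonal projections of frequencies, a property that the proofs use and that smooth kernels lack. Heterogeneous and graded similarity judgments remain open.

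## 5 Appendix: Proofs

We prove Theorem 2 before Theorem 1.

### Preliminaries

The symbols $\mathbb E_t$ and $\Pr_t$ condition on the history up to the choice of $J_t$. For dates $i\ge0$ before play begins, set $J_i=\varnothing$, let $p_i$ be uniform, and set $f_i=F(p_i)$. For a sequence indexed by time, a bar denotes its average, as in $\bar f_t=\frac1t\sum_{i<t}f_i$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the environment.

Let $\rho=\min_x\pi(x)$, and let $\varepsilon>0$ be a lower bound on all outcome probabilities. Define

$$S_t(J)=\tfrac t2\big(1-AMSE_t(J)\big),\qquad r(J,p)=\tfrac12\|p\|^2+\tfrac c2|J|,\qquad \Phi_J(g)=\tfrac12\|P_Jg\|^2-\tfrac c2|J|,$$

and $\Phi=\max_J\Phi_J$. Thus $J_t$ maximizes the *score* $S_t$, and $J$ is optimal for $g$ exactly when $\Phi_J(g)=\Phi(g)$. Each $\Phi_J$ is 1-Lipschitz on $\Delta^X$. If $p$ is constant on $J$-bins, then

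$$\langle p,g\rangle-r(J,p)=\Phi_J(g)-\tfrac12\|p-P_Jg\|^2.\tag{2}$$

Call $t$ *regular* if, for every $x$, the relative frequency of $x$ is within $t^{-1/3}$ of $\pi(x)$ and $|g_t(x)-\bar f_t(x)|\le t^{-1/3}$.

**Lemma 1** *Almost surely all large dates are regular. At large regular dates, for every $J$,*

$$p_t^J=P_J\bar f_t+O(t^{-1/3}),\qquad \frac{S_t(J)}t=\Phi_J(\bar f_t)+O(t^{-1/3})=\langle p_t^J,\bar f_t\rangle-r(J,p_t^J)+O(t^{-1/3}).\tag{3}$$

*Whenever every context has occurred at least $\max\{2,\rho t/4\}$ times,*

$$S_{t+1}(J)-S_t(J)=y_{t+1}\cdot p_t^J(x_{t+1})-\tfrac12|p_t^J(x_{t+1})|^2-\tfrac c2|J|+O(1/t).\tag{4}$$

**Proof:** Once play begins, $\mathbf 1_{\{x_{i+1}=x\}}-\pi(x)$ and $\mathbf 1_{\{x_{i+1}=x\}}y_{i+1}-\pi(x)f_i(x)$ are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their partial sums are almost surely $o(t^{2/3})$. This gives the first claim.

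In a bin with $n\ge2$ cases and average $p$, the leave-one-out residual of case $i$ is $\frac n{n-1}(y_i-p)$. Apart from the cost term, the bin therefore contributes

$$\tfrac n2|p|^2-\frac{n(2n-1)}{2(n-1)^2}\big(1-|p|^2\big)$$

to the score. The second term is bounded. Summing over bins and using regularity and (2) gives (3).

When an outcome $y$ is added to the bin, the second term changes by $O(1/n)$. The first increases by exactly $y\cdot p-\frac12|p|^2+|y-p|^2/(2n+2)$. This gives (4). □

### Proof of Observation 1

(i) If $g_t\to g$, then $\bar f_t\to g$. By (3), $J_t$ is eventually optimal for $g$, and $f_t-F(P_{J_t}g)\to0$. Averaging over time gives $g\in\mathcal E$.

(ii) Let $z_t\in[0,1]$ be the value of $P_J\bar f_t$ on a bin, and let $\tilde F$ be the $\pi$-average of the responses on that bin. Then

$$z_{t+1}-z_t=\frac{\tilde F(z_t)-z_t+o(1)}{t+1}.$$

Near a point that is not fixed by $\tilde F$, the sequence eventually moves in only one direction, with vanishing but nonsummable steps. Such a point cannot be a limit point. Hence $\tilde F(z_t)-z_t\to0$ and the steps are $o(1/t)$. For each $\theta>0$ it follows that $z_i-z_t\to0$ uniformly over $\theta t\le i\le t$. Therefore $\bar f_t-F(P_J\bar f_t)\to0$.

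(iii) If $c=0$, comparing $J_t$ with the set of all variables in (3) gives $p_t-\bar f_t\to0$. The preceding argument then applies to each context separately. □

### Proof of Theorem 2

Let $\psi_x$ satisfy (1) for $F_x$. By (1), it is 1-Lipschitz. Define

$$\Psi(p)=\sum_x\pi(x)\psi_x(p(x)),\qquad \kappa_t=\langle p_t,f_t\rangle-\Psi(p_t),$$

$$V_t(J)=\Psi(p_t^J)-r(J,p_t^J),\qquad U_t=\frac{S_t(J_t)}t-\bar\kappa_t,\qquad G_t=V_t(J_t)-U_t.$$

For $q\in\Delta^X$, let

$$D_t(q)=\Psi(q)-\langle q,\bar f_t\rangle+\bar\kappa_t=\frac1t\sum_{i<t}\big[\Psi(q)-\Psi(p_i)-\langle q-p_i,f_i\rangle\big].$$

By (1), $D_t\ge0$. By (3), at large regular dates,

$$G_t=D_t(p_t)+O(t^{-1/3}).\tag{5}$$

*Step 1: summability.* Let $\chi_{t+1}=y_{t+1}\cdot p_t(x_{t+1})-\langle p_t,f_t\rangle$, a bounded martingale difference. Since $S_{t+1}(J_{t+1})\ge S_{t+1}(J_t)$, equation (4) gives

$$(t+1)U_{t+1}-tU_t\ge V_t(J_t)+\chi_{t+1}+O(1/t).$$

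Hence, at large regular dates,

$$U_{t+1}-U_t\ge\frac{D_t(p_t)+\chi_{t+1}}{t+1}+O(t^{-4/3}).$$

The sequence $U_t$ is bounded, and $\sum\chi_{t+1}/(t+1)$ converges almost surely. Therefore, almost surely,

$$\sum_tD_t(p_t)/t<\infty\qquad\text{and}\qquad\sum_t|G_t|/t<\infty.\tag{6}$$

*Step 2: $G_t\to0$.* For every $J$ and every date $i$, inequality (1) gives

$$\big[\langle p_i,f_i\rangle-r(J_i,p_i)\big]-\big[\langle p_i^J,f_i\rangle-r(J,p_i^J)\big]\ge V_i(J_i)-V_i(J).\tag{7}$$

Fix $\gamma>0$ and put $\delta=\gamma/(3(2^m+1))$. Suppose that $t$ is a large regular date with $G_t\ge\gamma$. There are only $2^m$ sets $J$, so some interval

$$(v,v+\delta)\subseteq(U_t+\gamma/3,\;U_t+2\gamma/3)$$

contains none of the numbers $V_t(J)$. Call $J$ *high* if $V_t(J)\ge v+\delta$, and *low* otherwise. The set $J_t$ is high.

Whatever cases occur next, (4) applies at all dates $i\in[t,2t]$, and $V_i(J)$ and $U_i$ change by $O(1/t)$ per period. So there is $\alpha\in(0,1]$, depending only on $\gamma$ and the environment, such that they stay within $\delta/8$ of their date-$t$ values throughout the window $[t,(1+\alpha)t]$. In this window, $G_i\ge\gamma/3$ whenever $J_i$ is high.

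For each low $J$, let

$$Z_i(J)=\max_{I\text{ high}}S_i(I)-S_i(J).$$

Its increments in the window are bounded by a constant $b$. When $J_i$ is high it attains the maximum, so (4) and (7) give $\mathbb E_i[Z_{i+1}(J)-Z_i(J)]\ge\delta/2$ for $t$ large. Put $\theta=\min\{1/b,\delta/(2b^2)\}$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E_i\,e^{-\theta Z_{i+1}(J)}\le e^{-\theta Z_i(J)}\qquad\text{whenever }J_i\text{ is high}.\tag{8}$$

Now choose a string of $N$ cases in which the number of occurrences of each pair $(x,y)$ is within 1 of $N\pi(x)f_t(x)_y$. With conditional probability at least $(\rho\varepsilon)^N$, these are the next $N$ cases. On this event, (4) and (7) at date $t$ give, for every low $J$,

$$Z_{t+N}(J)\ge S_{t+N}(J_t)-S_{t+N}(J)\ge N\delta-O(1)-O(N^2/t).$$

Fix $N$, depending only on $\gamma$ and the environment, so that this is at least $N\delta/2$ for all large $t$, and so that $2^me^{-\theta N\delta/2}\le1/2$.

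Starting at $t+N$, stop at the first date at which the selected set is low, or at the end of the window. If a low $J$ is selected, then $Z(J)\le0$ at that date. By (8), optional stopping, and a union bound over $J$, this has conditional probability at most $1/2$.

Thus, with conditional probability at least $(\rho\varepsilon)^N/2$, we have $G_i\ge\gamma/3$ throughout $[t+N,(1+\alpha)t]$. For large $t$ this implies the event

$$A_t=\Big\{\sum_{i\ge t}|G_i|/i\ge\gamma\alpha/12\Big\}.$$

So $\Pr_t(A_t)\ge(\rho\varepsilon)^N/2$ at every large regular date with $G_t\ge\gamma$.

On the other hand, the events $A_t$ decrease to a null event by (6). For $t\ge n$ we have $\Pr_t(A_t)\le\Pr_t(A_n)$, and $\Pr_t(A_n)\to\mathbf 1_{A_n}$ by Lévy's zero-one law. Hence $\Pr_t(A_t)\to0$ almost surely, and $G_t\ge\gamma$ holds only finitely often. As $\gamma$ is arbitrary, (5) gives $G_t\to0$ and $D_t(p_t)\to0$.

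*Step 3: limit points.* Take a subsequence along which $D_t(p_t)\to0$, $J_t=J$, and $g_t\to g$. Then $p_t\to p=P_Jg$, and $J$ is optimal for $g$ by (3). Passing to the limit in $D_t(q)-D_t(p_t)\ge-D_t(p_t)$ yields

$$\Psi(q)\ge\Psi(p)+\langle q-p,g\rangle\qquad\text{for all }q\in\Delta^X.$$

All coordinates of $g$, and hence of $p$, are at least $\varepsilon$. For $v\in T$ and small $\theta>0$, the last inequality and (1) therefore give

$$\theta\,v\cdot g(x)\le\psi_x(p(x)+\theta v)-\psi_x(p(x))\le\theta\,v\cdot F_x(p(x)+\theta v).\tag{9}$$

Divide by $\theta$ and let $\theta\to0$. Since $v$ is arbitrary, $g(x)=F_x(p(x))$. Thus $(J,g)$ is a pure equilibrium, and $f_t\to g$ along the subsequence. Compactness gives $f_t-g_t\to0$. □

Continuity of the responses was used only after (9). With two outcomes, (9) itself proves Remark 1.

### Proofs of Corollary 2 and Proposition 1

If all responses coincide and $g=F(P_Jg)$, then $g$ is constant on $J$-bins. Hence $P_Jg=g$, and each $g(x)$ is a fixed point. There are finitely many such profiles and $g_{t+1}-g_t\to0$, so $g_t$ converges. By Theorem 2, $p_t$ and $f_t$ have the same limit. Every set that is selected infinitely often determines $g$ and is optimal for $g$. If $c>0$, it must therefore have minimal size. This proves the corollary.

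Under the rule in the proposition, Step 1 is unchanged. The argument of Step 3 shows that $g_t-F(P_{J_t}g_t)\to0$ along any subsequence with $D_t(p_t)\to0$; this does not use optimality of $J_t$. So $D_t(p_t)$ is eventually bounded away from zero on the dates in question, and (6) applies. □

### Proof of Theorem 1(i)

Theorem 2 covers $\mathcal C$. Suppose that the responses are affine, and let $L$ act on profiles context by context. Then $\bar f_t=F(\bar p_t)$. Put $r_t=r(J_t,p_t)$ and

$$W_t=\Phi(\bar f_t)-\langle\bar p_t,\bar f_t\rangle+\bar r_t.$$

By (2),

$$W_t=\frac1t\sum_{i<t}\Big[\Phi(\bar f_t)-\Phi_{J_i}(\bar f_t)+\tfrac12\|p_i-P_{J_i}\bar f_t\|^2\Big]\ge0.$$

It suffices to prove $W_t\to0$. Indeed, suppose that this holds and that $\bar f_t\to g$ along a subsequence. Then for all but a vanishing fraction of the dates $i<t$, the set $J_i$ is optimal for $g$ and $p_i$ is within $o(1)$ of $P_{J_i}g$. Averaging $F(p_i)$ gives $g\in\mathcal E$.

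Fix a path on which all large dates are regular. By (3),

$$\langle p_t,\bar f_t\rangle-r_t=\Phi(\bar f_t)+O(t^{-1/3}).\tag{10}$$

*The class $\mathcal S$.* Symmetry of $L$ provides a quadratic function $\Psi$ on $\Delta^X$ with

$$\Psi(q')-\Psi(q)=\langle q'-q,F(q)\rangle+\tfrac12\langle q'-q,L(q'-q)\rangle.$$

By (10), the increment of the bounded sequence $\Psi(\bar p_t)-\bar r_t$ is $W_t/(t+1)+O(t^{-4/3})$. Hence $\sum W_t/t<\infty$.

Also $W_{t+1}-W_t=O(1/t)$. If $W_t\ge\gamma>0$, then $W_i\ge\gamma/2$ on a window $[t,(1+\alpha)t]$ with $\alpha$ independent of $t$. By summability this can happen only finitely often, so $W_t\to0$.

*The class $\mathcal N$.* Take a subsequence along which $W_n$ converges. Along a further subsequence, the uniformly Lipschitz functions

$$\tau\mapsto\int_0^\tau\big(p_{\lfloor nu\rfloor},\,r_{\lfloor nu\rfloor}\big)\,du$$

converge uniformly on $[0,1]$. Write the limit as $(\tau\bar p(\tau),\tau\bar r(\tau))$ and its almost-everywhere derivative as $(p(\tau),r(\tau))$. Let $g(\tau)=F(\bar p(\tau))$. Then $\tau g'=L(p-\bar p)$ almost everywhere.

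Average (2) and (10) over the dates between $n\tau$ and $n(\tau+\theta)$, and let $n\to\infty$ and then $\theta\to0$. For almost every $\tau$ this gives

$$\langle p(\tau),h\rangle-r(\tau)\le\Phi(h)\quad\text{for all }h\in\Delta^X,\qquad\text{with equality at }h=g(\tau).$$

Thus the locally Lipschitz function $u\mapsto\Phi(g(u))-\langle p(\tau),g(u)\rangle$ is minimized at $u=\tau$. Consequently $(\Phi\circ g)'=\langle p,g'\rangle$ almost everywhere.

The function $w(\tau)=\tau[\Phi(g)-\langle\bar p,g\rangle+\bar r]$ is locally Lipschitz on $(0,1]$, tends to zero as $\tau\to0$, and satisfies

$$w'=\big[\Phi(g)-\langle p,g\rangle+r\big]+\tau\langle p-\bar p,g'\rangle=\langle p-\bar p,L(p-\bar p)\rangle\le0.$$

Hence $\lim W_n=w(1)\le0$. □

### Proof of Theorem 1(ii)

We first show that any competition among finitely many fixed theories can be reproduced approximately by a choice among sets of variables. We then construct a competition that stays away from equilibrium.

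#### Contests

A *contest* has theories $k=1,\dots,K$ and a finite list of *kinds* $z$. Each kind has a weight $w_z>0$, a response $F_z\in\mathcal F$, and forecasts $q_{z1},\dots,q_{zK}\in\Delta^\circ$. The expected score of theory $k$, when theory $l$ is believed, is

$$u(k,l)=\sum_zw_z\Big(q_{zk}\cdot F_z(q_{zl})-\tfrac12|q_{zk}|^2\Big).$$

For $s\in\mathbb R^K$, let $s^\circ$ be obtained by subtracting the mean coordinate from each coordinate, and let $M(s)=\max_ks_k^\circ$. Define

$$b(z,y)=\Big(y\cdot q_{zk}-\tfrac12|q_{zk}|^2\Big)_{k\le K}^\circ.$$

Let $\mu_l$ be the measure that gives $(z,y)$ mass $w_zF_z(q_{zl})_y$. Then $\int b\,d\mu_l=u_l^\circ$, where $u_l$ is column $l$ of $u$.

A probability vector $\sigma$ on the theories is a *Nash state* if it is supported on the largest coordinates of $u\sigma$. The Nash states form a nonempty compact set. Let $M^*$ be the maximum of $M(u\sigma)$ over this set.

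**Lemma 2** *For each contest there is $\bar c>0$ with the following property. Given $c\in(0,\bar c]$ and $\delta>0$, there are an environment with cost $c$ and responses in $\mathcal F$, sets of variables $B_1,\dots,B_K$, and constants $\eta,C>0$ such that, writing*

$$s_t=\big(S_t(B_k)/\eta\big)_{k\le K}^\circ,\qquad h_t=s_{t+1}-s_t,\qquad s(g)=\big(\Phi_{B_k}(g)/\eta\big)_{k\le K}^\circ,$$

*the following hold.*

*(a) Almost surely all large dates are good. A date is good if $J_t=B_l$ for some $l$, if $|h_t|\le C$ whatever the next case, and if*

$$|\mathbb E_th_t-u_l^\circ|\le\delta,\qquad\Big|\eta\,\mathbb E_t[h_th_t^\top]-\int bb^\top d\mu_l\Big|\le\delta.$$

*(b) Every $g\in\mathcal E$ satisfies $M(s(g))\le M^*+\delta$.*

**Proof:** *Construction.* Enlarge the set of forecasts $q_{zk}$ to a set $\Lambda\subset\Delta^\circ$ of exactly $2^n$ points, $n\ge1$, called *labels*. Encode the labels by the strings in $\{0,1\}^n$. Let $\lambda$ be the smallest distance between two labels, and put $\bar c=\lambda^2/(8(n+2))$. Let $w=\sum_zw_z$, and take $\eta\le c/(4w)$.

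A context is generated as follows.

- With probability $1-\eta w$ it is *exogenous*. A label $a$ is drawn uniformly, the response is the constant $a$, and we set $\ell_k=a$ for every $k$.
- With probability $\eta w_z$ it is of kind $z$. The response is $F_z$, and we set $\ell_k=q_{zk}$.

The *block* $B_k$ has $n+1$ variables: an independent fair bit, and the $n$ bits of $\ell_k$, each added modulo 2 to that fair bit. There is also an indicator variable for each kind. The variables determine the response, and $B_k$ determines $\ell_k$. Let $X$ be the support of the resulting distribution.

Call $g$ *admissible* if it equals $a$ on the exogenous contexts with label $a$. All equilibria and all profiles $\bar f_t$ are admissible.

*Only blocks are selected.* For admissible $g$, a block satisfies

$$\|g-P_{B_k}g\|^2+c|B_k|\le\|g-\ell_k\|^2+c(n+1)\le c\big(n+\tfrac32\big).$$

A set of at least $n+2$ variables costs at least $c(n+2)$.

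Consider a set $J$ of at most $n+1$ variables that is not a block. On exogenous contexts, $j\ge1$ variables from one block reveal only $j-1$ linear forms, modulo 2, of the label's code. The indicators reveal nothing. So $J$ reveals fewer than $n$ such forms, and given its variables the label is uniform on at least two points. The conditional variance of the label is then at least $\lambda^2/4$. Since $\eta w\le1/2$,

$$\|g-P_Jg\|^2\ge\lambda^2/8\ge c(n+2).$$

Thus every other set is worse than every block by at least $c/2$. The optimal sets at an equilibrium are blocks, and by (3) so is $J_t$ at large regular dates.

*Moments.* In the rest of this proof, constants depend only on the contest, and $o(1)$ refers to $\eta\to0$. In each $B_k$-bin, $\ell_k$ is constant and the exogenous contexts have conditional probability $1-O(\eta)$. Hence $P_{B_k}g=\ell_k+O(\eta)$ pointwise for admissible $g$. At sufficiently large regular dates, also $p_t^{B_k}=\ell_k+O(\eta)$, and the error in (4) is at most $\eta^2$.

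If the next context is exogenous with label $a$, write the forecast of $B_k$ as $a+v_k$. Then

$$y\cdot(a+v_k)-\tfrac12|a+v_k|^2=\Big(y\cdot a-\tfrac12|a|^2\Big)+(y-a)\cdot v_k-\tfrac12|v_k|^2.$$

The first term does not depend on $k$, and the second has mean zero. So on these contexts $h_t=O(1)$, with conditional mean $O(\eta)$.

If the next context is of kind $z$, then $\eta h_t=b(z,y)+O(\eta)$. When $J_t=B_l$, the law of $y$ is $F_z(q_{zl})+o(1)$. Kind $z$ has probability $\eta w_z$, so

$$\mathbb E_th_t=u_l^\circ+o(1),\qquad\eta\,\mathbb E_t[h_th_t^\top]=\int bb^\top d\mu_l+o(1).$$

This proves (a) for small $\eta$.

*Equilibria.* An equilibrium has the form $g=\sum_l\sigma_lF(P_{B_l}g)$, with $\sigma$ supported on the largest coordinates of $s(g)$. On contexts of kind $z$, it equals $\sum_l\sigma_lF_z(q_{zl})+o(1)$. By (2),

$$\Phi_{B_k}(g)=\langle\ell_k,g\rangle-r(B_k,\ell_k)+O(\eta^2).$$

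The cost and the exogenous contexts contribute equally for all $k$. Thus $s(g)=(u\sigma)^\circ+o(1)$, uniformly over equilibria. As $\eta\to0$, every limit point of these vectors $\sigma$ is a Nash state. This proves (b) for small $\eta$. □

By (3), $s_t/t-s(g_t)\to0$ almost surely. Moreover, $g\mapsto M(s(g))$ is $(2/\eta)$-Lipschitz. It therefore suffices to find a contest and $\delta>0$ for which

$$\liminf_tM(s_t)/t\ge M^*+2\delta\quad\text{almost surely}.\tag{11}$$

The theorem then holds with $\beta=\eta\delta/2$.

#### Attainable matrices

Adding a function of the column $l$ to $u$ changes neither $u_l^\circ$, nor the Nash states, nor $M^*$. Call a matrix *attainable* if it is the matrix of a contest up to such a function. Joining and reweighting lists of kinds shows that the attainable matrices form a convex cone.

Take a constant response $a$, and let all theories forecast $a$ except theory $j$, which forecasts $a'\ne a$. The resulting matrix is a constant minus $\frac12|a-a'|^2\mathbf 1_{\{k=j\}}$. Nonnegative combinations of these matrices, together with constants, give every function of the row $k$.

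We may therefore ignore terms that depend on $k$ alone or on $l$ alone. In particular, for $F\in\mathcal F$ and any finitely valued random vector $(q_1,\dots,q_K)$ in $(\Delta^\circ)^K$, the matrix

$$\mathbb E\,[q_k\cdot F(q_l)]\tag{12}$$

is attainable, using one kind for each realization.

Call $(p,p')$ a *decreasing pair* for $F$ if $(p'-p)\cdot(F(p')-F(p))<0$, and an *increasing pair* if this number is positive. By continuity, such pairs can be taken in $\Delta^\circ$. In (12), set $q_j=p'$ and $q_k=p$ for $k\neq j$. Up to ignorable terms, this gives the matrix whose only nonzero entry is that number, in position $(j,j)$. So a decreasing pair makes every nonpositive diagonal matrix attainable, and an increasing pair does the same for nonnegative diagonal matrices.

#### Case 1: no response in $\mathcal F$ has a decreasing pair

Some response must have an increasing pair. To see this, suppose that $F$ has neither type of pair. Fix $p\in\Delta^\circ$ and let $H(v)=F(p+v)-F(p)$. Then $v\cdot H(v)=0$ and $(v-v')\cdot(H(v)-H(v'))=0$, so $v'\cdot H(v)=-v\cdot H(v')$. The right side is linear in $v$, and the admitted vectors $v'$ span $T$. Hence $H$ is linear and $F\in\mathcal N$. This cannot hold for all $F\in\mathcal F$.

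Since $\mathcal F\not\subseteq\mathcal C$, some $F\in\mathcal F$ violates cyclic monotonicity on a cycle $(p_z)_{z\in\mathbb Z/K\mathbb Z}$, which we may take in $\Delta^\circ$. The forecasts $q_{zk}=p_{z+k}$ show that the matrix $\varphi(k-l)$ is attainable, where

$$\varphi(j)=\sum_z(p_{z+j}-p_z)\cdot F(p_z).$$

Here $\varphi(0)=0$ and $\varphi(1)>0$. The absence of decreasing pairs gives $\varphi(j)+\varphi(-j)\le0$.

Fix $0<d<\varphi(1)$. Adding $dI$ and subtracting the constant $d$, we attain

$$u(k,l)=\varphi(k-l)-d\,\mathbf 1_{\{k\ne l\}}.$$

Because $u(l+1,l)>0=u(l,l)$, no Nash state is concentrated on one theory. Because $u(k,l)+u(l,k)<0$ for $k\ne l$, every Nash state then satisfies $\max_k(u\sigma)_k=\sigma\cdot u\sigma<0$. All columns of $u$ have the same mean $\hat u$, so $M^*<-\hat u$. Put $\delta=(-\hat u-M^*)/3$.

At a good date with $J_t=B_l$, coordinate $l$ of $s_t$ is maximal. So $M(s_{t+1})-M(s_t)$ is at least coordinate $l$ of $h_t$, which is bounded and has conditional mean at least $-\hat u-\delta$. The strong law for bounded martingale differences gives (11).

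#### Case 2: some response in $\mathcal F$ has a decreasing pair

**Lemma 3** *There is $d>0$ such that, for every $K$ and all $\alpha,\gamma,\alpha',\gamma'\in[-2,2]^K$, the matrix $\alpha\gamma^\top+\alpha'\gamma'^\top-dI$ is attainable.*

**Proof:** Suppose first that some $F\in\mathcal F$ is not affine. By continuity there are $p,p'\in\Delta^\circ$ with

$$v=F\big(\tfrac{p+p'}2\big)-\tfrac12F(p)-\tfrac12F(p')\ne0.$$

Note that $v\in T$. Choose $\theta>0$ with $p+\theta v\in\Delta^\circ$. Writing $[q]$ for the unit mass at $q$, define two signed measures of total mass zero:

$$\nu=\big[\tfrac{p+p'}2\big]-\tfrac12[p]-\tfrac12[p'],\qquad\nu'=\frac{[p+\theta v]-[p]}\theta.$$

The integral of $(q,F(q))$ is $(0,v)$ under $\nu$, and is $(v,v')$ under $\nu'$ for some vector $v'$.

Let $\nu_0$ be uniform on the points involved, and put $\omega_k=(\gamma_k-\alpha_k\,v\cdot v')/|v|^2$. There is $\epsilon>0$, independent of $K$, $\alpha$, and $\gamma$, such that each $\nu_0+\epsilon(\alpha_k\nu'+\omega_k\nu)$ is a probability. Draw the $q_k$ independently from these laws.

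Up to ignorable terms, $\mathbb Eq_k\cdot\mathbb EF(q_l)$ equals

$$\epsilon^2\alpha_k\,v\cdot(\alpha_lv'+\omega_lv)=\epsilon^2\alpha_k\gamma_l.$$

The matrix (12) agrees with $\mathbb Eq_k\cdot\mathbb EF(q_l)$ off the diagonal, and differs from it by at most 1 on the diagonal. Hence we attain $\alpha\gamma^\top$ plus a diagonal matrix with entries at least $-\epsilon^{-2}$. Do the same for $\alpha'\gamma'^\top$, and add a suitable nonpositive diagonal matrix. This proves the claim with $d=2\epsilon^{-2}$.

Suppose now that all responses in $\mathcal F$ are affine. The forecasts $q_k=p+\epsilon\alpha_kv$ attain $(v\cdot Lv)\alpha\alpha^\top$. Both signs of $v\cdot Lv$ occur in $\mathcal F$, because there is a decreasing pair and $\mathcal F\not\subseteq\mathcal N$. Thus every symmetric matrix is attainable.

Since $\mathcal F\not\subseteq\mathcal S$, some response has $v\cdot Lv'>v'\cdot Lv$ for some $v,v'\in T$. The forecasts $q_k=p+\epsilon(\alpha_kv+\gamma_kv')$ attain a symmetric matrix plus $(v\cdot Lv'-v'\cdot Lv)\alpha\gamma^\top$. The claim follows with $d=1$. □

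*The contest.* Take $K\ge\max\{3,4d\}$, and let $e_k=(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K)$. Then $\sum_ke_k=0$ and $\sum_ke_ke_k^\top=\frac K2I$. Write $\perp$ for rotation through a right angle. By Lemma 3, we can attain

$$u(k,l)=e_k\cdot\Big(\big(1+\tfrac{2d}K\big)e_l+\tfrac14e_l^\perp\Big)-d\,\mathbf 1_{\{k=l\}}.$$

*Its Nash states.* Let $\sigma$ be a Nash state. Put $e=\sum_k\sigma_ke_k$ and $\tilde e=(1+\frac{2d}K)e+\frac14e^\perp$, so that $(u\sigma)_k=e_k\cdot\tilde e-d\sigma_k$. Among the $\lceil\sqrt K\rceil$ vectors $e_k$ nearest in direction to $\tilde e$, one has $\sigma_k\le K^{-1/2}$. Hence, uniformly in $\sigma$ as $K\to\infty$,

$$\tfrac{\sqrt{17}}4|e|-o(1)\le|\tilde e|-o(1)\le\max_k(u\sigma)_k=\sigma\cdot u\sigma\le e\cdot\tilde e\le|e|+o(1).$$

So $|e|\to0$ and $\max_k(u\sigma)_k\to0$. The mean coordinate of $u\sigma$ is $-d/K$, and therefore $M^*\to0$. Fix $K$ so that $M^*\le1/32$.

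*A quadratic form.* For $s\in\mathbb R^K$ with coordinates summing to zero, define

$$\xi(s)=\frac2K\sum_ks_ke_k,\qquad\zeta(s)_k=s_k-e_k\cdot\xi(s),\qquad Q(s,s')=\xi(s)\cdot\xi(s')-\frac1d\,\zeta(s)\cdot\zeta(s').$$

For a unit vector $e$, the weights $(1+e_k\cdot e)/K$ form a probability vector, under which $s$ has mean $\xi(s)\cdot e/2$. Consequently

$$|\xi(s)|\le2M(s),\qquad Q(s,s)\le4M(s)^2.\tag{13}$$

Also $|s|\le K^2M(s)$.

The map $\zeta$ is the orthogonal projection onto the vectors satisfying $\sum_k\zeta_k=0$ and $\sum_k\zeta_ke_k=0$. Hence $\zeta(s)\cdot\zeta(u_l^\circ)=-d\,\zeta(s)_l$. Further, $\xi(u_l^\circ)=e_l+\frac14e_l^\perp$. Thus, if $s_l=M(s)$,

$$Q(s,u_l^\circ)=s_l+\tfrac14\,\xi(s)\cdot e_l^\perp\ge\tfrac12M(s).\tag{14}$$

*Adding noise.* We can arrange, without changing the vectors $u_l^\circ$, that

$$\int Q(b,b)\,d\mu_l>0\qquad\text{for every }l.\tag{15}$$

Fix $a\in\Delta^\circ$ and a unit vector $v\in T$. Add two kinds $j=1,2$ of equal weight, with constant response $a$ and forecasts $q_{jk}=a+\epsilon e_k^jv$, where $e_k^j$ is coordinate $j$ of $e_k$. For these kinds,

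$$b(j,y)=\Big(\epsilon e_k^j\,v\cdot(y-a)-\tfrac12\epsilon^2(e_k^j)^2\Big)^\circ_{k\le K}.$$

Since $(e_k^1)^2+(e_k^2)^2=1$, the two kinds together add only a constant to $u$. Moreover, $Q(b,b)=\epsilon^2(v\cdot(y-a))^2+O(\epsilon^3)$, which has positive expectation for small $\epsilon$. A large enough common weight gives (15).

*Divergence.* Apply Lemma 2 to this contest. Write $M_t=M(s_t)$ and $Q_t=Q(s_t,s_t)$, so that

$$Q_{t+1}-Q_t=2Q(s_t,h_t)+Q(h_t,h_t).$$

Choose $\delta\le1/64$ small enough, depending only on the contest. Then (14), (15), and $|s_t|\le K^2M_t$ give, at good dates,

$$\mathbb E_t[Q_{t+1}-Q_t]\ge\tfrac12M_t+\theta,\qquad|Q_{t+1}-Q_t|\le C'(1+M_t),$$

for constants $\theta\in(0,\frac12]$ and $C'$.

Put $a_t=1+M_t$ and $A_t=\sum_{i\le t}a_i$. Almost surely $a_t$ has bounded increments. Summing $a_i^2-a_{i-1}^2$ then gives $a_t^2=O(A_t)$, with a constant that may depend on the path. Since $\sum a_t/A_t^{3/2}<\infty$, it follows that $\sum a_t^2/A_t^2<\infty$.

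A martingale converges on the event that its conditional variances are summable. Apply this to the centered increments of $Q_t$ at good dates, divided by $A_t$. By Kronecker's lemma, the sum of these centered increments is $o(A_t)$. With (13), we obtain

$$4M_{t+1}^2\ge Q_{t+1}\ge\sum_{i\le t}\big(\tfrac12M_i+\theta\big)-o(A_t).$$

The right side is at least $(\theta-o(1))A_t$, so $M_t\to\infty$. It is therefore $(\frac12-o(1))A_t$, and

$$A_{t+1}-A_t\ge M_{t+1}\ge(1-o(1))\sqrt{A_t/8}.$$

As $A_{t+1}/A_t\to1$, this gives $\sqrt{A_{t+1}}-\sqrt{A_t}\ge(1-o(1))/(2\sqrt8)$. Summing and substituting back yields

$$\liminf_tM_t/t\ge1/16\ge M^*+2\delta,$$

which is (11).

#### A bound independent of the cost

Suppose that the responses are Lipschitz. In Lemma 2, a single $\eta$ serves for all costs in $[\bar c/2,\bar c]$. Given $c\le\bar c$, choose an integer $R$ with $Rc$ in this interval. Replace each variable by $R$ *shares*, which are uniformly random bits subject to their parity being that variable. The shares are drawn independently across variables, and each costs $c$.

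A set of shares consists of some complete variables and some stray shares. The stray shares are independent of the original context. The comparison in Lemma 2, with cost $Rc$, shows as before that the complete variables form a block, both in any optimal set at an admissible profile and in $J_t$ at large regular dates. It remains to exclude stray shares.

Let $\operatorname{osc}(g)$ be the largest value of $|g(x)-g(x')|$ over pairs of contexts that come from the same original context. Suppose that $g$ is admissible and that the complete variables of $J$ form a block. Only the non-exogenous part of a bin, which has conditional probability $O(\eta)$, can make $P_Jg$ depend on stray shares. Hence $\operatorname{osc}(P_Jg)\le O(\eta)\operatorname{osc}(g)$, with a constant independent of $R$. For small $\eta$, the Lipschitz property gives

$$\operatorname{osc}\big(F(P_Jg)\big)\le\tfrac12\operatorname{osc}(g).$$

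At an equilibrium this forces $\operatorname{osc}(g)=0$. Along the process it gives

$$\limsup\operatorname{osc}(\bar f_t)\le\limsup\operatorname{osc}(f_t)\le\tfrac12\limsup\operatorname{osc}(\bar f_t),$$

so $\operatorname{osc}(\bar f_t)\to0$. Stray shares thus do not improve the fit at an equilibrium, and improve it by only $o(1)$ along the process, while they cost at least $c$. They are absent from all optimal sets at equilibria, and from $J_t$ for all large $t$.

The rest of the proof is unchanged, and $\beta=\eta\delta/2$ does not depend on $c$. Finally, in all cases, $g_t$ has no limit by Observation 1(i). □

Corollary 1 follows because, with two outcomes, $\mathcal C$ consists of the nondecreasing responses and $\mathcal S$ consists of all affine responses.

## References

Argenziano, R. and I. Gilboa (2018a), "Learning What is Similar: Precedents and Equilibrium Selection", working paper.

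Argenziano, R. and I. Gilboa (2018b), "Second-Order Induction: Uniqueness and Complexity", working paper. Revised as "Second-Order Induction in Prediction Problems", *Proceedings of the National Academy of Sciences*, **116** (2019): 10323–10328.

Branch, W. A. and G. W. Evans (2006), "Intrinsic Heterogeneity in Expectation Formation", *Journal of Economic Theory*, **127**: 264–295.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021), "Asymptotic Behavior of Bayesian Learners with Misspecified Models", *Journal of Economic Theory*, **195**: 105260.

Farina, G. and J. C. Perdomo (2026), "The Stability of Online Algorithms in Performative Prediction", arXiv:2602.24207.

Harris, C. (1998), "On the Rate of Convergence of Continuous-Time Fictitious Play", *Games and Economic Behavior*, **22**: 238–259.

Heidhues, P., B. Kőszegi, and P. Strack (2021), "Convergence in Models of Misspecified Learning", *Theoretical Economics*, **16**: 73–99.

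Hill, B. M., D. Lane, and W. Sudderth (1980), "A Strong Law for Some Generalized Urn Processes", *Annals of Probability*, **8**: 214–226.

Hofbauer, J. and W. H. Sandholm (2009), "Stable Games and Their Dynamics", *Journal of Economic Theory*, **144**: 1665–1693.

Jehiel, P. (2005), "Analogy-Based Expectation Equilibrium", *Journal of Economic Theory*, **123**: 81–104.

Jehiel, P. and G. Weber (2024), "Endogenous Clustering and Analogy-Based Expectation Equilibrium", working paper.

Monderer, D., D. Samet, and A. Sela (1997), "Belief Affirming in Learning Processes", *Journal of Economic Theory*, **73**: 438–452.

Monderer, D. and L. S. Shapley (1996), "Fictitious Play Property for Games with Identical Interests", *Journal of Economic Theory*, **68**: 258–265.

Nyarko, Y. (1991), "Learning in Mis-Specified Models and the Possibility of Cycles", *Journal of Economic Theory*, **55**: 416–427.

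Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, and M. Hardt (2020), "Performative Prediction", *International Conference on Machine Learning*, 7599–7609.

Rockafellar, R. T. (1970), *Convex Analysis*. Princeton: Princeton University Press.

Shapley, L. S. (1964), "Some Topics in Two-Person Games", in *Advances in Game Theory*. Princeton: Princeton University Press, 1–28.

Spiegler, R. (2025), "Machine-Learning to Trust", arXiv:2507.10363.

Spiegler, R. and S. Waizmann (2026), "Cross-Validation Equilibrium", arXiv:2606.12571.

Steiner, J. and C. Stewart (2008), "Contagion through Learning", *Theoretical Economics*, **3**: 431–458.

Woodford, M. (1990), "Learning to Believe in Sunspots", *Econometrica*, **58**: 277–307.
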